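# PARAMETRIC AND NONPARAMETRIC: AN ELEMENTARY PROOF OF THE JOINT LIMIT BEHIND THE FIC

Claude

*Autonomous unpublished manuscript*

**Abstract:** How much empirical process theory does it take to compare a parametric estimator with a nonparametric one? The focused information criterion (FIC) of Jullum and Hjort (2017) rests on the joint asymptotic normality of the two. We give a short and self-contained proof of this result, for i.i.d. data in any fixed dimension. The conditions are theirs: the focus functional is Hadamard differentiable in the uniform norm, and the parametric model is smooth but possibly wrong. As in the theorems they invoke, the parameter estimator is a consistent root of the likelihood equation, and an example shows that consistency cannot be dropped. The main step bounds the fourth moment of the uniform norm of the empirical process, maximised over distributions, by a constant plus half of itself. No limit theorem in a function space, chaining, martingale or exponential inequality is needed.

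**Key words and phrases:** Asymptotic theory, empirical process, focused information criterion, Hadamard differentiability.

## 1. Introduction

A focused information criterion ranks models by how precisely they estimate a chosen quantity; see Claeskens and Hjort (2003, 2026). Jullum and Hjort (2017) extended this approach to let a nonparametric estimator compete with parametric ones. Their main theorem, Proposition 1 of that paper, gives the joint limit distribution of the competitors, and their risk estimates are derived from it.

To describe the result, let $Y_1,\ldots,Y_n$ be i.i.d. from $G$, with empirical distribution $\widehat G_n$. The focus parameter $\mu=T(G)$ has the nonparametric estimator $\widehat\mu_{\rm np}=T(\widehat G_n)$. A parametric family $F_\theta$ with likelihood estimator $\widehat\theta$ gives instead $\widehat\mu_{\rm pm}=s(\widehat\theta)$, where $s(\theta)=T(F_\theta)$. The theorem says that the two, centred and scaled by $\sqrt n$, are jointly normal in the limit.

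The original proof quotes a linear expansion for each estimator, from Shao (2003, Thm. 5.5) and van der Vaart (2000, Thms 5.41 and 5.42). The difficulty lies in the first of these, which goes back to Reeds (1976) and Fernholz (1983). Its usual proof has two layers. One first shows that the empirical process $Z_n=\sqrt n(\widehat G_n-G)$ converges weakly in a function space. One then carries this convergence through $T$ by the functional delta method; see Gill (1989) and van der Vaart (2000, Chaps 18–20).

Both layers have been simplified. For univariate data, Marckert (2008) deduces the convergence of $Z_n$ from the invariance principle for random walks, and Reeve (2024) bounds its deviations by a short martingale argument. Rost (1997) obtains the delta method without representation theorems, taking weak convergence as given. In several dimensions the first layer is commonly handled with multiparameter fluctuation inequalities (Bickel and Wichura (1971)) or entropy bounds (Dudley (1978)).

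Here we replace the first layer by a moment calculation and the second by a subsequence argument. The only probabilistic tools are binomial moments, Markov's inequality, the law of large numbers, the ordinary central limit theorem and Slutsky's lemma.

### 1.1. The idea of the proof

The observations that fall in a set $S$ form, given their number, an i.i.d. sample from $G(\cdot\mid S)$. The part of $Z_n$ living on $S$ is therefore a scaled empirical process, apart from one binomial term. If $S$ has probability of order $1/k$, this part has fourth moment of order $1/k^2$ times that of a full empirical process. Adding over $k$ such sets still leaves a factor $1/k$. So the oscillations of $Z_n$ are bounded by a small multiple of the very quantity we wish to bound, and the resulting inequality can be solved.

Conditioning on the count is an old device, associated with van Zwet; see Ruymgaart (1974). There it turns a known global bound, such as that of Kiefer (1961), into a local one. Our observation, which we have not seen elsewhere, is that it also proves the global bound. In spirit this is related to the bisection arguments of Billingsley (1968, Sec. 12) and Móricz (1976).

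Hadamard differentiability is a statement about deterministic sequences, and we use it as one. If the linear expansion failed, we could pick one bad sample of each size along a subsequence, in such a way that their empirical processes converge uniformly. This contradicts the definition of the derivative. The step is a sequential form of the compactness argument of Reeds and Fernholz.

### 1.2. A first illustration

The mechanism is clearest for $G$ uniform on $[0,1]$. Let $\|\cdot\|$ be the uniform norm and $a_n=\max_{r\le n}{\rm E}\|Z_r\|^4$. Subtract from $Z_n$ its linear interpolant at $0,\frac12,1$. The interpolant has norm $|Z_n(\frac12)|$, with fourth moment below one. On a half interval containing $N_j$ observations, what remains is $(N_j/n)^{1/2}$ times their own empirical process. For $n\ge2$, the norm of the remainder thus has fourth moment at most

$$a_n\,{\rm E}\,\frac{N_1^2+N_2^2}{n^2}=a_n\Big(\frac12+\frac1{2n}\Big)\le\frac34\,a_n .$$

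Minkowski's inequality gives $a_n^{1/4}\le1+(3/4)^{1/4}a_n^{1/4}$, so $a_n$ is bounded. With second moments the factor $3/4$ would have been $1$, which is why we use fourth moments.

### 1.3. Plan of the paper

Section 2 states the theorem and reduces it to two expansions, which are proved in Sections 3 and 4. Section 5 comments on the conditions.

## 2. The Joint Limit Distribution

Let the observations take values in $\mathbb R^m$. Jullum and Hjort concentrate on $m=1$ and assert the multivariate case in their Section 3.2; one proof serves for both. We identify distributions with their distribution functions, and write $\delta_y$ for the point mass at $y$. Euclidean and operator norms are denoted by $|\cdot|$. Estimators are assumed measurable.

Let $g$ and $f(\cdot\,;\theta)$, with $\theta$ of dimension $p$, be the densities or mass functions of $G$ and $F_\theta$. Put $\ell_n(\theta)=\sum_{i=1}^n\log f(Y_i;\theta)$ and ${\rm KL}(\theta)=\int\log\{g(y)/f(y;\theta)\}\,{\rm d}G(y)$. Write $u(y;\theta)$ and $I(y;\theta)$ for the gradient and Hessian of $\log f(y;\theta)$ in $\theta$. With $\theta_0$ the minimiser of KL, let $\mu_0=s(\theta_0)$ and

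$$J=-{\rm E}\,I(Y_1;\theta_0),\qquad K={\rm E}\{u(Y_1;\theta_0)u(Y_1;\theta_0)^{\rm t}\}.$$

The influence function ${\rm IF}(y;G)$ is the right derivative of $T(G+t(\delta_y-G))$ at $t=0$. The domain of $T$ contains $G$, these contaminations and the empirical distributions. It lies in a uniformly closed linear space $\mathbb D$ of bounded functions, such as the usual space of càdlàg functions. The conditions are as follows.

**(C0)** The support of $f(\cdot\,;\theta)$ does not vary with $\theta$. The minimiser $\theta_0$ is unique and interior to the parameter set. The function $\log f(y;\theta)$ is three times continuously differentiable in $\theta$, and near $\theta_0$ its third derivatives are dominated by a $G$-integrable function. The matrices $J$ and $K$ are finite, and $J$ is invertible.

**(C1)** $T$ is Hadamard differentiable at $G$. That is, for some continuous linear $L\colon\mathbb D\to\mathbb R$,

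$$\frac{T(G+t_jh_j)-T(G)}{t_j}\to L(h)\tag{2.1}$$

whenever $t_j\downarrow0$, $\|h_j-h\|\to0$, $h\in\mathbb D$, and each $G+t_jh_j$ is in the domain of $T$.

**(C2)** $s$ is differentiable at $\theta_0$, with gradient $c$.

**(C3)** ${\rm E}\,{\rm IF}(Y_1;G)=0$.

**(C4)** $v_{\rm np}={\rm E}\{{\rm IF}(Y_1;G)^2\}$ is finite.

Call $\widehat\theta$ a *consistent root* if it tends to $\theta_0$ in probability and is a stationary point of $\ell_n$ with probability tending to one. The maximum likelihood estimator is one whenever it is consistent. Jullum and Hjort take consistency from White (1982), and the theorems cited in their proof concern consistent roots. Remark 3 shows that this reading is necessary.

**Proposition 1** (Jullum and Hjort (2017))**.** *Assume* (C0)–(C4). *Then a consistent root exists, and for every consistent root* $\widehat\theta$,

$$\begin{pmatrix}\sqrt n(\widehat\mu_{\rm np}-\mu)\\ \sqrt n(\widehat\mu_{\rm pm}-\mu_0)\end{pmatrix}\xrightarrow{d}\begin{pmatrix}X\\ c^{\rm t}J^{-1}U\end{pmatrix}\sim{\rm N}_2\left(\begin{pmatrix}0\\0\end{pmatrix},\begin{pmatrix}v_{\rm np}&v_{\rm c}\\ v_{\rm c}&v_{\rm pm}\end{pmatrix}\right).\tag{2.2}$$

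*The vector* $(X,U)$ *is centred normal, with* ${\rm Var}\,X=v_{\rm np}$, ${\rm Var}\,U=K$ *and* ${\rm E}(XU)=d={\rm E}\{{\rm IF}(Y_1;G)u(Y_1;\theta_0)\}$. *Thus* $v_{\rm pm}=c^{\rm t}J^{-1}KJ^{-1}c$ *and* $v_{\rm c}=c^{\rm t}J^{-1}d$.

**Proof.** Put $X_n=n^{-1/2}\sum_{i=1}^n{\rm IF}(Y_i;G)$ and $U_n=n^{-1/2}\sum_{i=1}^nu(Y_i;\theta_0)$. Lemmas 2 and 3 below show that ${\rm E}\,u(Y_1;\theta_0)=0$, that a consistent root exists, and that

$$\sqrt n(\widehat\mu_{\rm np}-\mu)=X_n+o_{\rm pr}(1),\tag{2.3}$$

$$\sqrt n(\widehat\theta-\theta_0)=J^{-1}U_n+o_{\rm pr}(1).\tag{2.4}$$

The central limit theorem gives $(X_n,U_n)\xrightarrow{d}(X,U)$. By (2.4) and (C2), $\sqrt n(\widehat\mu_{\rm pm}-\mu_0)=c^{\rm t}J^{-1}U_n+o_{\rm pr}(1)$. Slutsky's lemma now gives (2.2). $\square$

## 3. The Nonparametric Estimator

### 3.1. A moment that bounds itself

For a Borel set $S$, let $Z_n(S)=\sqrt n\{\widehat G_n(S)-G(S)\}$. Then $Z_n(y)=Z_n(Q_y)$, where $Q_y=\{x\colon x\le y\text{ coordinatewise}\}$. Let $G_1,\ldots,G_m$ be the marginal distribution functions of $G$, which may have jumps. For a bounded function $z$ and an integer $k\ge1$, define

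$$\omega_k(z)=\sup\{|z(x)-z(y)|\colon\ |G_l(x_l)-G_l(y_l)|<1/k\ \text{ for all }l\}.$$

Form a set $P_k$ by choosing one point $y$ for each value taken by $(\lfloor kG_1(y_1)\rfloor,\ldots,\lfloor kG_m(y_m)\rfloor)$. It has at most $(k+1)^m$ points, and

$$\|z\|\le\max_{y\in P_k}|z(y)|+\omega_k(z).\tag{3.1}$$

By right continuity, the random suprema below can be taken over rational points, so they are measurable.

**Lemma 1.** *There is a constant* $C$, *depending only on* $m$, *such that for every* $G$ *and all* $n\ge k\ge1$,

$${\rm E}\|Z_n\|^4\le C\qquad\text{and}\qquad{\rm E}\,\omega_k(Z_n)^4\le C/k .$$

**Proof.** Let $a_n$ be the supremum of ${\rm E}\|Z_r\|^4$ over all $r\le n$ and all distributions on $\mathbb R^m$. It is nondecreasing in $n$, and finite because $\|Z_r\|\le\sqrt r$.

*Restricting to a set.* Let $S$ have probability $q>0$ and contain $N$ of the observations. Put $H=G(\cdot\mid S)$, and let $Z'$ be the empirical process of these $N$ observations, centred at $H$, with $Z'=0$ if $N=0$. Then

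$$Z_n(S\cap Q_y)=(N/n)^{1/2}Z'(y)+Z_n(S)H(y).$$

Given $N$, the observations in $S$ are i.i.d. from $H$, so ${\rm E}(\|Z'\|^4\mid N)\le a_n$. The binomial moments ${\rm E}(N/n)^2$ and ${\rm E}\,Z_n(S)^4$ are both at most $3q^2+q/n$. Since $(a+b)^4\le8(a^4+b^4)$, the variable $\Delta(S)=\sup_y|Z_n(S\cap Q_y)|$ satisfies

$${\rm E}\,\Delta(S)^4\le8(a_n+1)(3q^2+q/n).\tag{3.2}$$

This is trivially true also when $q=0$.

*Adding over slabs.* For $1\le l\le m$ and $1\le j\le k$, let

$$S_{l,j}=\{y\colon\ (j-1)/k\le G_l(y_l-),\ \ G_l(y_l)\le(j+1)/k\}.$$

The permitted values of $y_l$ form an interval, and each compact subinterval has marginal probability at most $2/k$. Hence $G(S_{l,j})\le2/k$.

Suppose $x$ and $y$ differ only in coordinate $l$, with $x_l<y_l$ and $G_l(y_l)-G_l(x_l)<1/k$. Choose $j$ with $(j-1)/k\le G_l(x_l)\le j/k$. Then $Q_y\setminus Q_x\subset S_{l,j}$, so

$$|Z_n(y)-Z_n(x)|=|Z_n(S_{l,j}\cap Q_y)-Z_n(S_{l,j}\cap Q_x)|\le2\Delta(S_{l,j}).$$

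Changing one coordinate at a time gives $\omega_k(Z_n)\le2m\max_{l,j}\Delta(S_{l,j})$. For $q\le2/k$ and $n\ge k$ we have $3q^2+q/n\le14/k^2$. Summing (3.2) over the $mk$ slabs therefore gives, with $B=1792\,m^5$,

$${\rm E}\,\omega_k(Z_n)^4\le B(a_n+1)/k\qquad(n\ge k).\tag{3.3}$$

*Solving for* $a_n$. Take $k_0=16B$. Since ${\rm E}\,Z_n(y)^4\le4$ for each $y$, (3.1) and (3.3) give

$${\rm E}\|Z_n\|^4\le32(k_0+1)^m+\tfrac12(a_n+1)\qquad(n\ge k_0).$$

For $n<k_0$ the left side is at most $k_0^2$. So ${\rm E}\|Z_n\|^4\le A+\frac12a_n$ for all $n$ and all $G$, with $A$ depending only on $m$. Taking the supremum over distributions and over sample sizes up to $n$, we get

$$a_n\le A+\tfrac12a_n .$$

Thus $a_n\le2A$. By (3.3), both claims hold with $C=B(2A+1)$. $\square$

### 3.2. The linear expansion

**Lemma 2.** *Under* (C1), *the expansion* (2.3) *holds.*

**Proof.** Taking $h_j=h=\delta_y-G$ in (2.1) gives ${\rm IF}(y;G)=L(\delta_y-G)$, so $X_n=L(Z_n)$ by linearity. We must show that

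$$R_n=\sqrt n\{T(G+Z_n/\sqrt n)-T(G)\}-L(Z_n)$$

tends to zero in probability. If not, there is an $\varepsilon>0$ with $\Pr(|R_n|>\varepsilon)>\varepsilon$ for infinitely many $n$. By Lemma 1, the variable

$$W_n=\|Z_n\|^4+\sum_{j\ge1\colon4^j\le n}2^j\,\omega_{4^j}(Z_n)^4$$

has mean at most $2C$. Hence $\Pr(W_n>w)\le\varepsilon$ for $w=2C/\varepsilon$. For infinitely many $n$ we can therefore fix a sample of size $n$ for which both $|R_n|>\varepsilon$ and $W_n\le w$. Let $z_n\in\mathbb D$ be its empirical process, a non-random function.

The $z_n$ are uniformly bounded, so a diagonal subsequence converges at every point of the countable set $\bigcup_kP_k$. Along this subsequence, (3.1) with $k=4^j$ gives

$$\limsup_{n,n'\to\infty}\|z_n-z_{n'}\|\le2(w2^{-j})^{1/4}\qquad\text{for every }j.$$

The subsequence is thus uniformly Cauchy, with a limit $h\in\mathbb D$. By (2.1) with step sizes $n^{-1/2}$, and by continuity of $L$, the values of $R_n$ at these samples tend to $L(h)-L(h)=0$. This contradicts $|R_n|>\varepsilon$. $\square$

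## 4. The Parametric Estimator

The second expansion follows from the classical local argument for likelihood equations; see Cramér (1946), and Foutz (1977) for uniqueness of the root. We include it to make the proof complete.

**Lemma 3.** *Under* (C0), *we have* ${\rm E}\,u(Y_1;\theta_0)=0$, *a consistent root exists, and every consistent root satisfies* (2.4).

**Proof.** By (C0) there is an integrable $M$ with $|I(y;\theta)-I(y;\theta_0)|\le M(y)|\theta-\theta_0|$ near $\theta_0$. Expanding $\log f$ by Taylor's formula and taking expectations,

$$0\le{\rm KL}(\theta_0+\eta)-{\rm KL}(\theta_0)=-\eta^{\rm t}\,{\rm E}\,u(Y_1;\theta_0)+\tfrac12\eta^{\rm t}J\eta+O(|\eta|^3).$$

Hence the score has mean zero, so that $U_n=O_{\rm pr}(1)$, and $J$ is nonnegative definite. As $J$ is invertible, its smallest eigenvalue $\lambda$ is positive.

Let $J_n(\theta)=-n^{-1}\sum_{i=1}^nI(Y_i;\theta)$. Near $\theta_0$,

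$$|J_n(\theta)-J|\le|J_n(\theta_0)-J|+|\theta-\theta_0|\,n^{-1}\sum_{i=1}^nM(Y_i).\tag{4.1}$$

Fix a closed ball $\Theta_0$ about $\theta_0$ on which this holds, with radius $r$ so small that $r\,{\rm E}M(Y_1)<\lambda/2$. By the law of large numbers, with probability tending to one, all eigenvalues of $J_n(\theta)$ are at least $\lambda/2$ throughout $\Theta_0$. On this event $\ell_n$ is strictly concave on $\Theta_0$ and has a unique maximiser $\widetilde\theta=\theta_0+\eta$ there. Off the event, put $\widetilde\theta=\theta_0$. Taylor's formula gives

$$0\le\ell_n(\widetilde\theta)-\ell_n(\theta_0)\le\sqrt n\,|U_n||\eta|-\tfrac14n\lambda|\eta|^2,$$

so $\sqrt n|\eta|\le4|U_n|/\lambda=O_{\rm pr}(1)$.

With probability tending to one, $\widetilde\theta$ is therefore interior to $\Theta_0$, and is the only stationary point there. So it is a consistent root, and any other consistent root equals it with probability tending to one. The likelihood equation at $\widetilde\theta$ reads

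$$U_n=\Big\{\int_0^1J_n(\theta_0+t\eta)\,{\rm d}t\Big\}\sqrt n\,\eta .$$

By (4.1), the matrix in braces tends to $J$ in probability. This gives (2.4). $\square$

## 5. Concluding Remarks

The proof of Proposition 1 is now complete. Lemma 1 does the work of the tightness half of Donsker's theorem, in every dimension and without reducing to continuous distributions. Lemma 2 needs nothing beyond it, so no limit process has to be constructed and no theory of weak convergence on $\mathbb D$ is required. We close with three comments on the conditions.

**Remark 1.** *Tangential differentiability is enough.* The limit $h$ in the proof of Lemma 2 satisfies $\omega_{4^j}(h)^4\le w2^{-j}$ for all $j$. So (2.1) is needed only for directions with $\omega_k(h)\to0$, provided ${\rm IF}(y;G)$ is read as $L(\delta_y-G)$. On the line, such an $h$ is continuous wherever $G$ is. The proof therefore also covers quantiles at which $G$ has a positive derivative, for which (2.1) holds in this restricted form (van der Vaart (2000, Lemma 21.3)).

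**Remark 2.** *Two conditions are automatic.* Under (C1) we have $|{\rm IF}(y;G)|\le\|L\|$, the operator norm of $L$. Given measurability of the influence function, this is (C4). Lemma 1 then gives $\sqrt n\,|{\rm E}\,{\rm IF}(Y_1;G)|=|{\rm E}\,L(Z_n)|\le\|L\|C^{1/4}$ for all $n$, which forces (C3).

**Remark 3.** *Consistency cannot be dropped.* Conditions (C0)–(C4) alone do not give (2.2) for a global maximiser of $\ell_n$. Let $Y_i$ take four real values, coding a pair of signs $(V_1,V_2)$. Under $G$ the signs are independent and fair. Under $F_\theta$ they are independent with mean vector $\gamma(\theta)$.

Take $\gamma\colon(-1,1)\to(-1,1)^2$ to be a smooth injective curve with nonvanishing derivative that traces a figure eight. Its image is compact and coincides near the origin with the two coordinate axes. It passes through the origin along the first axis at $\theta=0$, and approaches the origin along the two halves of the second axis as $\theta\to\pm1$. Let the focus parameter be the mean of $V_2$. Then (C0)–(C4) hold, with $\theta_0=0$, $J=K=|\gamma'(0)|^2$, $\mu_0=0$ and $c=0$. So (2.2) would say that $\sqrt n\,\widehat\mu_{\rm pm}\to0$ in probability.

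A global maximiser $\widehat\theta$ exists, since the image is compact. As a function of $\gamma$, the average log-likelihood converges uniformly on the image to $\frac12\sum_{l=1}^2\log(1-\gamma_l^2)$ plus a constant. Hence $\gamma(\widehat\theta)\to0$ in probability. The best points on the two axes are $(\overline V_1,0)$ and $(0,\overline V_2)$, where the bars denote sample means, and the one farther from the origin has the larger likelihood. With $\xi_1,\xi_2$ independent standard normals, it follows that

$$\sqrt n\,\widehat\mu_{\rm pm}\xrightarrow{d}\xi_2\,\mathbf 1_{\{|\xi_2|>|\xi_1|\}},$$

which is nonzero with probability one half.
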